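\documentclass{elsart}
\usepackage{amsmath,amssymb}

\def\E{{\mathbb{E}}}
\def\Fp{{\mathbb{F}_p}}
\def\cX{{\mathcal{X}}}
\def\cY{{\mathcal{Y}}}
\def\cO{{\mathcal{O}}}
\def\cI{{\mathcal{I}}}

\begin{document}

\begin{frontmatter}
\title{Generalized cutoff rates: exact R\'{e}nyi exponents of
Reed--Muller codes for orders $1<q\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $k$ Reed--Muller codewords of the same constant rate over a prime
field $\Fp$ be sent in parallel, with a known uniformly random shift,
through an arbitrary discrete memoryless channel with input alphabet
$\mathbb{F}_p^k$. We find the exact exponential growth rate of the
associated R\'{e}nyi sums of every order $1<q\le2$. It is a maximum over
the subspaces of $\mathbb{F}_p^k$. For $k=1$ it follows that the codes
attain the uniform--input $\beta$--cutoff rate for every $0<\beta\le1$,
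in the sense that the $\beta$--th guessing moment is subexponential.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Shannon's capacity describes the response of a channel to typical noise.
Questions that are sensitive to rare noise lead instead to R\'{e}nyi's
measures of information. The standard example is Gallager's function
$E_0(\beta)$~\cite{Gal}. For $0<\beta\le1$ the ratio $E_0(\beta)/\beta$,
maximized over input distributions, is Csisz\'{a}r's $\beta$--cutoff
rate~\cite{Csi}. Above this rate the $\beta$--th moment of the number of
guesses needed to find the transmitted word grows exponentially for
every code~\cite{Ari}. Below it, random codes keep the moment bounded.

The same measures occur in generalized statistical mechanics. Jizba and
Arimitsu~\cite{JA} built a hybrid of R\'{e}nyi's and Tsallis' entropies
from escort distributions, with self--similar and non--local systems in
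mind. (Their uniqueness claim was later corrected~\cite{IS}; only their
formula is used below.) They suggested that these concepts should also
matter in communication, and singled out capacity and cutoff rates for
further study. This invites a precise question. Can self--similarity
take the place of random coding in attaining the cutoff rates?

Reed--Muller (RM) codes are the natural test case. At Shannon's order
they are known to achieve capacity on erasure channels~\cite{Kud} and on
binary--input symmetric channels~\cite{RP,AS}, with extensions to
non--binary and finite--state channels~\cite{RP2,PKCR}. The closest
results at other orders rest on Samorodnitsky's inequality~\cite{Sam}.
It gives the ordinary cutoff rate, $\beta=1$, on binary--input symmetric
channels~\cite{HSS}, and optimal smoothing by Bernoulli noise at integer
orders~\cite{PB}. It was extended to real orders $q\ge2$ and to larger
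alphabets in Ref.~\cite{AHO}. These inequalities concern noise that
resamples a symbol at random, and they do not give the exponent for a
general channel.

In this paper we answer the question, at the level of exponents, for
$0<\beta\le1$. We allow every discrete memoryless channel with a prime
number of inputs. No symmetry is required, provided that a random coset
of the code is used. We also treat $k$ parallel codewords exposed to
arbitrarily correlated noise. There the answer has a richer form, with
one possible phase for each subspace of $\mathbb{F}_p^k$. The proof uses
only four properties of the codes, which we state as axioms.

\section{R\'{e}nyi sums: statistics of rare noise}

Throughout, $1<q\le2$ and $\beta=q-1$. Shannon's entropy and mutual
information are written $H$ and $I$, and R\'{e}nyi's entropy is
$\cI_q(P)=-\beta^{-1}\ln\sum_y P(y)^q$.

Fix a prime $p$, an integer $k\ge1$ and the alphabet
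$\cX=\mathbb{F}_p^k$. Let $\cO$ be a finite set and let $w(o|x)\ge0$,
$o\in\cO$, $x\in\cX$, be weights that are not all zero. Write $w^n$ for
their product over $n$ sites. To an $\Fp$--subspace $C\subset\cX^n$ we
attach the R\'{e}nyi sum
\begin{equation}\label{Xi}
\Xi(C)=\E_D\sum_{o\in\cO^n}
\Big(\frac1{|C|}\sum_{x\in C}w^n(o|x+D)\Big)^{q},
\end{equation}
where the shift $D$ is uniform on $\cX^n$. Two choices of $w$ are of
special interest. In both, $X$ denotes a uniform word of $C$.

First take $w(o|x)=\nu(o-x)$, where $\nu$ is a distribution on $\cX$.
Then the shift plays no role, and $-\beta^{-1}\ln\Xi(C)$ is the
R\'{e}nyi entropy of the sum of $X$ and independent noise of law $\nu^n$.

Next take $w=W^{1/q}$, where $W$ is a channel. Send $X+D$, and let a
receiver who knows $D$ list the codewords by decreasing likelihood. Let
$L$ be the position of $X$ in this list. Ar{\i}kan's guessing
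inequalities~\cite{Ari} state that
\begin{equation}\label{guess}
(1+\ln|C|)^{-\beta}\,|C|^\beta\,\Xi(C)\ \le\ \E L^\beta\ \le\
|C|^\beta\,\Xi(C).
\end{equation}

It is convenient to count the shift as part of the output. Put
$\cY=\cO\times\cX$ and let $\cX$ act freely on $\cY$ by
$(o,d)+a=(o,d-a)$. For a function $g$ on $\cY$ write
$(\tau_ag)(b)=g(b-a)$. With $V(o,d)=|\cX|^{-1/q}w(o|d)$ we have
\begin{equation}\label{sym}
\Xi(C)=\sum_{y\in\cY^n}f(y)^q,\qquad
f(y)=\frac1{|C|}\sum_{x\in C}V^n(y-x).
\end{equation}
A subspace $K\subset\cX$ is a code of length one. For it
$\Xi(K)=\sum_bV_K(b)^q$, where $V_K=|K|^{-1}\sum_{a\in K}\tau_aV$.

When $V>0$ the sum (\ref{sym}) obeys a variational principle:
\begin{equation}\label{var}
\ln\Xi(C)=\max_Z\Big\{qH(Z)-\beta H(Y)+q\sum_i\E\ln V(Z_i)\Big\},
\qquad Y=Z+X .
\end{equation}
Here the noise $Z$ is any $\cY^n$--valued variable independent of $X$.
Its sites may be dependent. To verify (\ref{var}), give $y$ the escort
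distribution $f^q/\Xi(C)$, and give $x\in C$ the ordinary posterior
$V^n(y-x)/(|C|f(y))$. The joint law $P^*$ depends only on $y-x$, so it
comes from a noise. For any noise we have $H(X|Y)=\ln|C|+H(Z)-H(Y)$.
Hence the bracket in (\ref{var}) equals $\ln\Xi(C)$ minus the relative
entropy of $P_Y$ from $P^*_Y$, minus $q$ times the mean relative entropy
of $P_{X|Y}$ from $P^*_{X|Y}$.

\section{Reed--Muller codes: self--similar and non--local systems}

For a random vector $U$ and a partition $\Pi$ of its sites put
\[
T_\Pi(U)=\sum_{A\in\Pi}H(U_A)-H(U).
\]
This is the relative entropy of $U$ from the product of its marginals on
the cells. It cannot increase when the cells are processed separately.
We call a sequence of linear codes $B\subset\mathbb{F}_p^n$, with
$n\to\infty$, \emph{self--similar} if it satisfies the following axioms:
\begin{enumerate}
\item $(\dim B)/n$ tends to a limit $r\in(0,1)$.
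\item The permutations of sites that preserve $B$ act transitively.
\item There is a random partition $\Pi$ of the sites which separates any
two distinct sites with probability at least $1/2$.
\item For this partition, a uniform word $X$ of $B$ has
$\E\,T_\Pi(X)=o(n)$.
\end{enumerate}

The code $\mathrm{RM}_p(d,m)$ consists of the polynomial functions of
degree at most $d$ on $\mathbb{F}_p^m$, so $n=p^m$. Its rate is
$\Pr(\Sigma_m\le d)$, where $\Sigma_m$ is a sum of $m$ independent
uniform elements of $\{0,\dots,p-1\}$. By the central limit theorem
every $r\in(0,1)$ is a limit of such rates. Translations give axiom~2.
The level sets of a random non--zero linear form give axiom~3. On each
level set the code restricts to $\mathrm{RM}_p(d,m-1)$, whence
\[
T_\Pi(X)=n\ln p\,\Pr(\Sigma_{m-1}\le d<\Sigma_m)=o(n).
\]
Thus RM codes of limiting rate $r$ are self--similar.

From now on $C=B^k\subset\cX^n$ consists of $k$ words of $B$ written one
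above the other. Axioms 2--4 pass to $C$. We shall need three facts
about random sets of sites.

Let $S_s$ contain each site independently with probability $s$,
independently of all other variables. Entropies that involve $S_s$ are
averaged over it. For a random vector $U$ and side information $N$,
\begin{equation}\label{der}
\frac{d}{ds}H(U_{S_s}|N)=\sum_iH(U_i|U_{S_s\setminus i},N).
\end{equation}
So $H(U_{S_s}|N)$ is concave in $s$ and vanishes at $0$. Coupling
$S_t\subset S_s$ for $0<t<s$, we obtain the first fact:
\begin{equation}\label{chord}
\frac{H(U_{S_t}|N)}{t}\ge\frac{H(U_{S_s}|U_{S_t},N)}{s-t}
\ge\frac{H(U_{S_s})-H(U_{S_t})-H(N|U_{S_t})}{s-t}.
\end{equation}

Let $\Pi_i$ be the cell containing $i$, and let $u(S)$ be a real
function of $S\setminus i$. The second fact is that, for $S=S_s$,
\begin{equation}\label{ES}
\mathrm{Var}\,u(S)\le2\,\E\big(u(S)-u(S\cap\Pi_i)\big)^2 .
\end{equation}
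Indeed, expand $u$ in the orthogonal functions
$\prod_{j\in A}(1_{j\in S}-s)$ with $i\notin A$. The best approximation
by a function of $S\cap\Pi_i$ loses the terms with $A\not\subset\Pi_i$.
By axiom~3 each non--constant term is lost with probability at least
$1/2$. Variance bounds of this kind come from the capacity proofs of
Reeves and Pfister~\cite{RP} and of Abbe and Sandon~\cite{AS2}.

For a set $F$ of sites let $C_F=\{x\in C: x_F=0\}$. The third fact is
\begin{equation}\label{eras}
\E\ln|C_{S_r}|=o(n).
\end{equation}
For RM codes this is due to Kudekar et al.~\cite{Kud}. To derive it from
the axioms, let $u(S)$ indicate that $X_i$ is not determined by
$X_{S\setminus i}$. By linearity an undetermined $X_i$ is conditionally
uniform on $\cX$. The mean $e(s)=\E\,u(S_s)$ does not depend on $i$.
Since $u$ is monotone, the square in (\ref{ES}) equals
$u(S\cap\Pi_i)-u(S)$. Summing over $i$ and integrating with the help of
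(\ref{der}) gives
\[
n\ln|\cX|\int_0^1e(1-e)\,ds\le2\,\E\,T_\Pi(X)=o(n).
\]
As $e$ is non--increasing and its integral tends to $r$, it converges in
$L^1$ to the indicator of $[0,r]$. The left side of (\ref{eras}) equals
$n\ln|\cX|\int_r^1e\,ds$, which proves the assertion.

\section{Exact exponents and cutoff rates}

\noindent{\bf Theorem.} {\em Let $B$ be a self--similar sequence of
linear codes over $\Fp$ with limiting rate $r\in(0,1)$, for instance a
sequence of RM codes. Fix $k\ge1$ and put $C=B^k$. For all weights $w$
as in Section~2 and all $1<q\le2$,
\begin{equation}\label{main}
\lim_{n\to\infty}\frac1n\ln\Xi(C)=
\max_{K}\Big\{\ln\Xi(K)-\beta r\ln\frac{|\cX|}{|K|}\Big\},
\end{equation}
where $K$ runs over the subspaces of $\cX=\mathbb{F}_p^k$.}

\medskip
For additive noise of law $\nu$, let $\nu_K$ be the convolution of $\nu$
with the uniform distribution on $K$. The Theorem says that the law
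$P_n$ of the noisy codeword satisfies
\begin{equation}\label{ren}
\lim_{n\to\infty}\frac1n\,\cI_q(P_n)=
\min_K\Big\{\cI_q(\nu_K)+r\ln\frac{|\cX|}{|K|}\Big\}.
\end{equation}
Intermediate subspaces cannot be omitted. If $p=k=2$ and $\nu$ is uniform
on a line, that line is the unique minimizer.

For a channel $W$ with input alphabet $\cX$ define
\[
E_0(\beta;K)=-\ln\frac1{|\cX|}\sum_{d\in\cX}\sum_{o\in\cO}
\Big(\frac1{|K|}\sum_{x\in K}W(o|x+d)^{1/(1+\beta)}\Big)^{1+\beta}.
\]
This vanishes for $K=0$. For $K=\cX$ it is Gallager's $E_0(\beta)$ at
the uniform input. Subgroup terms of this sort are familiar from random
group codes~\cite{CF}. Eqs.~(\ref{guess}) and (\ref{main}) give at once:

\medskip
\noindent{\bf Corollary.} {\em For the codes of the Theorem, used with a
known uniform shift on any discrete memoryless channel with input
alphabet $\cX$, and for $0<\beta\le1$,
\[
\lim_{n\to\infty}\frac1n\ln\E L^\beta
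=\max_K\big\{\beta r\ln|K|-E_0(\beta;K)\big\}.
\]
For $k=1$ and $R=r\ln p$ the limit is $\max\{0,\beta R-E_0(\beta)\}$. The
moment is then subexponential exactly when $R\le E_0(\beta)/\beta$.}

\medskip
If the uniform input maximizes $E_0$, as it does for additive noise, this
threshold is the $\beta$--cutoff rate itself. Any other input
distribution, on any finite alphabet, can be approximated by the image
of the uniform distribution on a large field $\Fp$. In this way RM codes
reach every rate below the $\beta$--cutoff rate of every discrete
memoryless channel, for $0<\beta\le1$. By Markov's inequality, fixing the
shift raises the exponent by more than $\varepsilon$ for at most a
fraction $e^{-\varepsilon n}$ of the shifts.

\section{Steps in the proof}

We remove the sites one at a time, either revealing or erasing each, as
in Samorodnitsky's method~\cite{Sam}. The cost of a removal will be
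bounded only on average and only for self--similar codes. The main task
is to show that, under the optimal noise in a regularized form of
(\ref{var}), the prediction from the other sites leaves a typical symbol
nearly uniform on a coset of a subspace.

\subsection*{Step 1. The lower bound and a reduction}

The subcode $C'=C\cap K^n$ has index $(|\cX|/|K|)^{\dim B}$ in $C$. Split
the sum defining $f$ into cosets of $C'$. Superadditivity of the $q$--th
power, followed by Jensen's inequality, gives
\[
\Xi(C)\ge[C:C']^{-\beta}\,\Xi(C')\ge[C:C']^{-\beta}\,\Xi(K)^n .
\]
This is the lower bound in (\ref{main}). It remains to prove
\begin{equation}\label{goal}
\limsup_{n\to\infty}\frac1n\ln\big(|C|^\beta\,\Xi(C)\big)\le
\Phi:=\max_K\big\{\ln\Xi(K)+\beta r\ln|K|\big\}.
\end{equation}
The left side increases with $V$ and the right side is continuous in $V$.
After an arbitrarily small increase of $V$ we may therefore assume
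\begin{equation}\label{gen}
V>0,\qquad\tau_aV_K\ne V_K\quad
\text{for every subspace $K$ and every $a\notin K$}.
\end{equation}
This is possible because the action on $\cY$ is free, so that each
equation $\tau_aV_K=V_K$ is a non--trivial linear condition on $V$.

\subsection*{Step 2. Removal of sites}

Let $J$ and $F$ be disjoint sets of sites, and now let $X$ be uniform on
$C_F$. For $0\le t\le1$ define
\begin{equation}\label{Lam}
\Lambda_t(J,F)=\beta\ln|C_F|+\max_{\sigma,Z}
\Big\{qH(Z)-\beta H(Y_{S_t})+q\sum_{i\in J}\E\ln V(Z_i)\Big\}.
\end{equation}
Here $\sigma\in\{\pm1\}^J$, the noise $Z\in\cY^J$ is independent of $X$,
$Y_i=Z_i+\sigma_iX_i$, and $S_t\subset J$. The freedom to choose signs
will be used in Step~6. By (\ref{der}), $\Lambda_t/n$ is convex,
non--increasing and uniformly Lipschitz in $t$. It is also bounded.
Writing $[n]$ for the set of all sites, we get from (\ref{var})
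\begin{equation}\label{ends}
\Lambda_t([n],\emptyset)\ge\ln\big(|C|^\beta\,\Xi(C)\big),\qquad
\Lambda_t(\emptyset,F)=\beta\ln|C_F| .
\end{equation}

The cost of removing $i\in J$ is
\[
c_i=\Lambda_t(J,F)-r\Lambda_t(J\setminus i,F\cup i)
-(1-r)\Lambda_t(J\setminus i,F).
\]
Let $\Delta_t(J,F)$ be its average over $i\in J$. Fix a maximizer in
(\ref{Lam}) and absorb the signs into $X$. Then $Y=Z+X$, and
$X=(X_i)_{i\in J}$ is uniform on a subspace, whose elements we call
words. Write $S=S_t$ and $Z_{\sim i}=Z_{J\setminus i}$.

Use the noise $Z_{\sim i}$, with the same signs, in both smaller
problems. We have
\begin{equation}\label{site}
H(Y_S)=H(Y_{S\setminus i})+tH(Y_i|Y_{S\setminus i}).
\end{equation}
Passing from $F$ to $F\cup i$ lowers $\ln|C_F|$ by $H(X_i)$, and it
lowers $H(Y_{S\setminus i})$ by $I(X_i;Y_{S\setminus i})$. Therefore
\begin{equation}\label{cost}
c_i\le qH(Z_i|Z_{\sim i})-\beta tH(Y_i|Y_{S\setminus i})
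+q\E\ln V(Z_i)+\beta rH(X_i|Y_{S\setminus i}).
\end{equation}
In particular $\Delta_t\le c_*$ for a constant $c_*$ independent of
$n,t,J,F$.

\medskip
\noindent{\bf Claim.} {\em Fix $\varepsilon\in(0,1)$. Along a subsequence
of lengths, let $(J,F)$ satisfy $|J|\ge\varepsilon n$, and let
$\Lambda_s(J,F)/n$ converge for all $s\in[0,1]$. If the limit is
differentiable at $t\in(0,1)$, then along this subsequence}
\[
\limsup\Delta_t(J,F)\le\Phi+(1-t)\ln|\cY| .
\]

Let us see why this suffices. By the Arzel\`{a}--Ascoli theorem and
convexity, every sequence of such pairs $(J,F)$ has a subsequence on
which the Claim applies at all but countably many $t$. Fatou's lemma
yields
\[
\limsup_{n\to\infty}\ \max_{(J,F):\,|J|\ge\varepsilon n}\
\frac1\varepsilon\int_{1-\varepsilon}^1\Delta_t(J,F)\,dt
\le\Phi+\varepsilon\ln|\cY| .
\]
Start from $([n],\emptyset)$ and remove the sites in uniformly random
order, adding each to $F$ with probability $r$. The final $F$ is
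distributed as a random subset $S_r$ of $[n]$. The expected costs
telescope to $\Lambda_t([n],\emptyset)-\beta\,\E\ln|C_{S_r}|$. Average
over $t\in[1-\varepsilon,1]$ and use (\ref{eras}) and (\ref{ends}). The
left side of (\ref{goal}) is then at most
$(1-\varepsilon)(\Phi+\varepsilon\ln|\cY|)+\varepsilon c_*$. Letting
$\varepsilon\to0$ proves (\ref{goal}).

The remaining steps prove the Claim. The number $t$ is fixed, sums over
$i$ run over $J$, and
\[
\gamma:=\beta t/q<1/2 .
\]

\subsection*{Step 3. The optimal noise}

The law $Q$ of $Z$ has full support. Suppose it vanished on a fraction
$\alpha>0$ of $\cY^J$. Since $0$ is a word, for each set $A$ the law
$P_A$ of $Y_A$ vanishes on a fraction at most $\alpha$ of its domain.
Mix $Q$ with weight $\delta$ of the uniform law. The bracket in
(\ref{Lam}) rises by at least
$(q-\beta)\alpha\delta\ln(1/\delta)-O(\delta)$, which is positive for
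small $\delta$. This contradicts maximality.

Each $P_A$ is invariant under translation by words. Stationarity in $Q$
thus gives
\[
Q(z)\propto\prod_iV(z_i)\,
\exp\Big(\frac\beta q\,\E_S\ln P_S(z_S)\Big).
\]
For $z\in\cY^J$ let $\pi_i^S(z)$ be the conditional law of $Y_i$ given
$Y_{S\setminus i}=z_{S\setminus i}$, and put
$\ell_i(z)=\E_S\ln\pi_i^S(z)$. Both are functions on $\cY$, and neither
depends on $z_i$. The last formula implies
\begin{equation}\label{Gibbs}
\Pr(Z_i=b\,|\,Z_{\sim i})\propto V(b)\,e^{\gamma\ell_i(Z)(b)} .
\end{equation}

Let $e^\omega$ be the largest ratio of two probabilities within any one
of the laws (\ref{Gibbs}). Every $\pi_i^S(z)$ is a mixture of translates
of these laws, so it obeys the same ratio bound. Then (\ref{Gibbs})
shows that $\omega\le\ln(\max V/\min V)+\gamma\omega$. Consequently all
entries of all $\pi_i^S(z)$ exceed a positive constant independent of $n$.

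Next we show that the noise inherits self--similarity. Restrict $\Pi$ to
$J$, and let $U$ be uniform on $C$. Up to signs, $X$ is $U_J$ conditioned
on $U_F=0$. By linearity, and since conditioning reduces entropy,
\[
T_\Pi(X)\le T_\Pi(U_{J\cup F})-T_\Pi(U_F)\le T_\Pi(U).
\]
So $\E\,T_\Pi(X)=o(n)$. Processing the cells separately gives
$T_\Pi(Y_{S_s})\le T_\Pi(X)+T_\Pi(Z)$ for all $s$.

For fixed $\Pi$, replace $Q$ by the product of its marginals on the
cells. This raises $H(Z)$ by $T_\Pi(Z)$. The law of $Y$ on each cell is
unchanged, so $H(Y_S)$ rises by at most $T_\Pi(Y_S)$. Maximality gives
$qT_\Pi(Z)\le\beta\,(T_\Pi(X)+T_\Pi(Z))$, that is,
$T_\Pi(Z)\le\beta T_\Pi(X)$. The two concave functions
\[
h(s)=H(Y_{S_s}),\qquad
\tilde h(s)=\E_\Pi\sum_{A\in\Pi}H(Y_{S_s\cap A})
\]
therefore differ by $o(n)$, uniformly in $s$.

Finally, maximality gives $\beta(h(t)-h(s))\le\Lambda_s-\Lambda_t$, where
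the arguments $(J,F)$ are suppressed. Hence, for small $\delta>0$,
\begin{align*}
\frac{\Lambda_{t-\delta}-\Lambda_t}{\beta\delta}
&\ge\frac{h(t)-h(t-\delta)}\delta\ge h'(t)\\
&\ge\frac{h(t+\delta)-h(t)}\delta
\ge\frac{\Lambda_t-\Lambda_{t+\delta}}{\beta\delta}.
\end{align*}
The differentiability assumed in the Claim now shows that
\begin{equation}\label{slope}
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n
\Big|\frac{h(t\pm\delta)-h(t)}{\pm\delta}-h'(t)\Big|=0 .
\end{equation}
Concavity gives $\tilde h'(t)\le(h(t)-h(t-\delta)+o(n))/\delta$, and so
\begin{equation}\label{close}
0\le\tilde h'(t)-h'(t)=o(n).
\end{equation}

\subsection*{Step 4. Stable predictions}

By (\ref{der}), Pinsker's inequality and (\ref{close}),
\[
\sum_i\E\big\|\pi_i^S(Y)-\pi_i^{S\cap\Pi_i}(Y)\big\|_1^2
\le2\big(\tilde h'(t)-h'(t)\big)=o(n).
\]
Apply (\ref{ES}) to each entry of $\pi_i^S(y)$, with $y$ fixed, and
average over $y$. Since the entries are bounded below, the
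Cauchy--Schwarz inequality gives
\[
\sum_i\E\big\|\ln\pi_i^S(Y)-\ell_i(Y)\big\|_1\le\kappa^2n
\]
for some positive sequence $\kappa\to0$. Thus the prediction of a site
hardly depends on which random set $S$ was observed.

Let $\lfloor\cdot\rfloor$ round each entry of a function on $\cY$ down to
a common grid $\theta+\kappa\mathbb{Z}$. Define
\begin{align*}
M_i&=\lfloor\ell_i(Y)\rfloor,&
\hat M_i&=\lfloor\ln\pi_i^S(Y)\rfloor,\\
G_i&=\lfloor\ell_i(Z)\rfloor,&
\hat G_i&=\lfloor\ln\pi_i^S(Z)\rfloor .
\end{align*}
Invariance under words gives
\begin{equation}\label{gauge}
M_i=\tau_{X_i}G_i,\qquad\hat M_i=\tau_{X_i}\hat G_i .
\end{equation}
A uniformly shifted grid separates two numbers $u,v$ with probability at
most $|u-v|/\kappa$. We can therefore fix $\theta$ so that
$\sum_i\Pr(M_i\ne\hat M_i)\le\kappa n$. By (\ref{gauge}) the same bound
holds for $G_i$ and $\hat G_i$.

Each of these variables takes $O(\kappa^{-|\cY|})$ values. Put
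$\zeta_i=\kappa+H(M_i|\hat M_i)+H(\hat M_i|M_i)$, $M=(M_i)$ and
$G=(G_i)$. As $\kappa\ln(1/\kappa)\to0$, Fano's inequality yields
\begin{equation}\label{Fano}
\sum_i\zeta_i=o(n),\qquad H(M|Y_S)=o(n),\qquad H(G|Z_S)=o(n).
\end{equation}
For any variable $N$ we also have
\begin{equation}\label{swap}
H(N|Y_{S\setminus i})\le H(N|M_i)+\zeta_i,\qquad
H(Y_i|M_i)\le H(Y_i|Y_{S\setminus i})+\zeta_i .
\end{equation}
The first bound holds because $S$ and $Y_{S\setminus i}$ determine
$\hat M_i$. For the second, the entries of $\exp\hat M_i$ sum to at most
one, so
$H(Y_i|\hat M_i)\le-\E\hat M_i(Y_i)\le H(Y_i|Y_{S\setminus i})+\kappa$.

The variable $G_i$ is a function of $Z_{\sim i}$. By (\ref{Gibbs}), the
laws of $Z_i$ given $Z_{\sim i}$ and given $G_i$ both agree with the
normalization of $Ve^{\gamma G_i}$, up to factors $e^{O(\kappa)}$. Since
$X$ is independent of $(Z,G)$, it follows that
\begin{equation}\label{local}
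H(Z_i|G_i,M_i)=H(Z_i|G_i)=H(Z_i|Z_{\sim i})+O(\kappa).
\end{equation}

\subsection*{Step 5. A global inequality}

Conditioning on the stable predictions makes the observed sites almost
independent; compare the product decompositions of Ref.~\cite{Aus}.
Indeed, apply (\ref{chord}) to $(Z,G)$ with $s=1$. Concavity gives
$H(Z)-H(Z_S)\ge(1-t)\sum_iH(Z_i|Z_{\sim i})$. With (\ref{Fano}) and
(\ref{local}) we obtain
\[
H(Z_S|G,M)=H(Z_S|G)\ge t\sum_iH(Z_i|G_i,M_i)-o(n).
\]
Apply (\ref{chord}) also to $(Y,M)$ with $s=t+\delta$. By (\ref{slope}),
(\ref{Fano}) and (\ref{swap}),
\[
H(Y_S|M)\ge th'(t)-o(n)\ge t\sum_iH(Y_i|M_i)-o(n).
\]
Bound $H(Y_S|G,M)$ and $H(Z_S|M)$ from above by subadditivity, and recall
that $H(G|Z_S)=o(n)$. This traps $H(G|M)$ from both sides:
\begin{align*}
H(G|M)&\ge I(G;Y_S|M)\ge t\sum_iI(G_i;Y_i|M_i)-o(n),\\
H(G|M)&\le I(G;Z_S|M)+o(n)\le t\sum_iI(G_i;Z_i|M_i)+o(n).
\end{align*}
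Consequently
\begin{equation}\label{first}
\sum_iI(G_i;Y_i|M_i)\le\sum_iI(G_i;Z_i|M_i)+o(n).
\end{equation}

\subsection*{Step 6. A reflection inequality}

We now obtain a bound in the opposite direction. The device of
conditionally independent copies is borrowed from entropic sumset
theory~\cite{Tao}. Let $X_i'$ be a second, conditionally independent
sample from the law of $X_i$ given $(Y_i,M_i)$. Set
\[
Z_i'=Y_i-X_i',\qquad Y_i'=Z_i'-X_i=Y_i-X_i-X_i' .
\]
Then $(Z_i',M_i)$ has the same law as $(Z_i,M_i)$.

The symbol $X_i$ is uniform on a subspace $\cX_i$ of $\cX$. Given
$X_i=x$, $Z_i=b$ and $G_i=g$, the probability that $X_i'-X_i=a\in\cX_i$
is proportional to $\Pr(Z_i=b-a,\ G_i=\tau_{-a}g)$. This does not involve
$x$. Hence $(G_i,Z_i')$ is independent of $X_i$, just as $(G_i,Z_i)$ is.
We get three expressions for one number:
\begin{align}
d_i&:=H(Z_i'|G_i)-H(Z_i|G_i)\nonumber\\
&\phantom{:}=I(G_i;Z_i|M_i)-I(G_i;Z_i'|M_i)\label{di}\\
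&\phantom{:}=H(X_i,Y_i'|M_i)-H(X_i,Y_i|M_i).\nonumber
\end{align}
The variable $Y_i'$ is symmetric in $X_i$ and $X_i'$. Conditional
independence and submodularity therefore give
\begin{align*}
2H(X_i,Y_i|M_i)-H(Y_i|M_i)&=H(X_i,X_i',Y_i|M_i)\\
&=H(X_i,X_i',Y_i'|M_i)\\
&\le2H(X_i,Y_i'|M_i)-H(Y_i'|M_i).
\end{align*}
In other words,
\begin{equation}\label{two}
H(Y_i'|M_i)-H(Y_i|M_i)\le2d_i .
\end{equation}

Consider the following competitor in (\ref{Lam}). Reverse the sign
$\sigma_i$, keep $Z_{\sim i}$, and draw the noise at $i$ afresh from the
law of $Z_i'$ given $G_i$. The term $\E\ln V(Z_i)$ is unchanged, and
$H(Z)$ changes by at least $d_i$. The new output at $i$ has, jointly with
$M_i$, the law of $(Y_i',M_i)$. By (\ref{site}), (\ref{swap}) and
(\ref{two}), $H(Y_S)$ changes by at most $2t(d_i+\zeta_i)$. Maximality
gives $qd_i\le2\beta t(d_i+\zeta_i)$, so that
\[
(1-2\gamma)\,d_i\le\zeta_i .
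\]
This is where the restriction $q\le2$ is essential. Since $\gamma<1/2$,
we conclude that $\sum_id_i\le o(n)$.

Given $(Y_i,M_i)$, the variables $G_i$ and $Z_i'$ are independent. Hence
\[
I(G_i;Y_i|M_i)=I(G_i;Z_i'|M_i)+I(G_i;Y_i|Z_i',M_i).
\]
Together with (\ref{first}) and (\ref{di}) this forces
\begin{equation}\label{tight}
\sum_iI(G_i;Y_i|Z_i',M_i)=o(n).
\end{equation}

\subsection*{Step 7. Emergence of subspaces}

For a value $\mu$ of $M_i$ consider the subspace
$K_{i,\mu}=\{a\in\cX_i:\tau_a\mu=\mu\}$. By (\ref{gauge}), given
$M_i=\mu$, the variable $G_i$ and the coset $X_i+K_{i,\mu}$ determine
each other. Given both $G_i$ and $M_i$, the symbol $X_i$ is uniform on
this coset and independent of $Z_i$. We shall prove
\begin{equation}\label{polar}
\sum_iH(G_i|M_i)=o(n).
\end{equation}

Because of (\ref{tight}) and the bound $H(G_i|M_i=\mu)\le\ln|\cX|$, the
following statement suffices. For each $\eta>0$ there is $\eta'>0$ such
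that, for large $n$ and all $i$ and $\mu$,
\[
H(G_i|M_i=\mu)\ge\eta\quad\Longrightarrow\quad
I(G_i;Y_i|Z_i',M_i=\mu)\ge\eta' .
\]
Suppose this fails. Take a sequence of counterexamples along which the
mutual information tends to zero and $K_{i,\mu}=K$ is constant. By
compactness we may assume that $\mu$ and the conditional law of $X_i$
converge. By Step~4 the conditional law of $(X_i,Y_i)$ then tends to a
law of the form
\[
\Pr(x,y)=\lambda(x)\,V(y-x)\,e^{\gamma\mu(y)},
\]
where $\lambda\ge0$ and $\mu$ are $K$--invariant. Every $y$ has positive
probability, so the construction of $Z_i'$ passes to the limit. Call the
limiting variable $z'$. The coset $x+K$ has entropy at least $\eta$, and
it is conditionally independent of $y$ given $z'$.

Choose $x_1,x_2$ in the support of $\lambda$ with $a=x_1-x_2\notin K$.
The coset $x+K$ is also independent of $z'$ given $y$. Its law given $y$
thus equals its law given $z'$ whenever the pair $(y,z')$ has positive
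probability. For every $z'$ this applies to both $y=z'+x_1$ and
$y=z'+x_2$. So the law of $x+K$ given $y$ is unchanged by $y\mapsto y+a$.

The posterior odds of $x_1+K$ against $x_2+K$ are a constant multiple of
$V_K(y-x_1)/V_K(y-x_2)$. It follows that the positive function
$\phi(b)=V_K(b-a)/V_K(b)$ is invariant under translation by $a$. Then
\[
\phi(b)^p=\prod_{j=0}^{p-1}\phi(b-ja)=1 .
\]
Hence $\tau_aV_K=V_K$, contrary to (\ref{gen}). This proves (\ref{polar}).

\subsection*{Step 8. The cost of a site}

Write $K_i=K_{i,M_i}$. From (\ref{swap}), (\ref{local}) and Step~7 we have
\begin{align*}
H(Z_i|Z_{\sim i})&\le H(Z_i|G_i,M_i),\\
tH(Y_i|Y_{S\setminus i})&\ge H(Y_i|G_i,M_i)-\zeta_i-(1-t)\ln|\cY|,\\
H(X_i|Y_{S\setminus i})&\le\E\ln|K_i|+H(G_i|M_i)+\zeta_i .
\end{align*}
Given $(G_i,M_i)$, the output $Y_i$ is $Z_i$ shifted by an independent
uniform element of a coset of $K_i$. The principle (\ref{var}), applied
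to the code $K_i$ of length one, gives
\[
qH(Z_i|G_i,M_i)-\beta H(Y_i|G_i,M_i)+q\E\ln V(Z_i)\le\E\ln\Xi(K_i).
\]
Inserting these bounds into (\ref{cost}) and using $\beta\le1$, we find
\[
c_i\le\E\big[\ln\Xi(K_i)+\beta r\ln|K_i|\big]+(1-t)\ln|\cY|
+H(G_i|M_i)+2\zeta_i .
\]
The expectation is at most $\Phi$. By (\ref{Fano}) and (\ref{polar}) the
last two terms have average $o(1)$ over $J$. This proves the Claim, and
with it the Theorem.\hfill$\Box$

\section{Conclusions and outlooks}

For $0<\beta\le1$, self--similar linear codes over a prime field, with a
random shift, have the same guessing exponents as random codes with
uniform inputs. When several codewords share a channel use, the only
further obstructions are the subspaces of the alphabet. By Step~1 these
affect every linear code used in that way.

The result also shows what the hybrid entropy of Ref.~\cite{JA} measures
in such a system. That entropy is
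\[
\mathcal{D}_q=\frac{e^{(1-q)\mathcal{A}_q}-1}{1-q},\qquad
\mathcal{A}_q(P)=-\frac{\sum_yP(y)^q\ln P(y)}{\sum_yP(y)^q}
=-\frac{d}{dq}\ln\sum_yP(y)^q .
\]
Take $k=1$ and $R=r\ln p$ in (\ref{ren}). The function
$\ln\sum_yP_n(y)^q$ is convex in $q$, so its normalized derivative
converges wherever the limit is differentiable. For $1<q<2$ this gives
\[
\lim_{n\to\infty}\frac{\mathcal{A}_q(P_n)}n=
\begin{cases}
R+\mathcal{A}_q(\nu),&R<\ln p-\cI_q(\nu),\\
\ln p,&R>\ln p-\cI_q(\nu).
\end{cases}
\]
The R\'{e}nyi entropy per site is continuous across the critical rate.
The additive form $\mathcal{A}_q$ of the hybrid entropy jumps there by
$-(q-1)\,d\cI_q(\nu)/dq$ per site. The jump is positive unless $\nu$ is
uniform on its support. Thus the derivative that distinguishes
$\mathcal{D}_q$ from Tsallis' entropy plays the part of a latent heat.

Our results concern exponents only. We have not shown that $\E L^\beta$
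stays bounded below the cutoff rate, and we give no efficient decoder.
For asymmetric channels the upper bound holds for most cosets and has
not been proved for each one. Finally, the lower bound of Step~1 holds
for all $q>1$, but the reflection of Step~6 stops at $q=2$. Whether
(\ref{main}) persists for $q>2$ on general alphabets is left open.

\end{document}
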